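# Minimax Online Optimization and Ambiguity Set Learning for Distributionally Uncertain Systems with Reactive Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies one-stage online control of a system that is linear in $p$ unknown parameters, has bounded basis functions that are Lipschitz in the control, and is driven by additive i.i.d. sub-Gaussian disturbances of unknown distribution. The loss is Lipschitz, is revealed before each decision, and may react arbitrarily to the past trajectory. For such losses, Wasserstein ambiguity sets guarantee an accuracy of order $T^{-1/n}$. We show that, for state dimension $n\ge4$, control dimension $m\le T/n$ and fixed $p$, the minimax expected instantaneous regret, averaged over $T$ steps, is

$$\Big(\frac{mn}{T}\Big)^{1/4}\,T^{-1/n}$$

up to logarithmic factors. The upper bound comes from new control-dependent ambiguity sets that hold for all controls at most times. It requires no convexity, no bound on the variation of the loss, and no persistence of excitation. For jointly convex losses and control-affine systems, a second algorithm attains $(n/T)^{1/4}$ up to logarithms for every $m$, which is optimal when $\log T\le n\le T$. Neither algorithm runs in polynomial time. We prove that the curse of dimensionality returns if the guarantee is required at a prescribed time, or if only polynomially many loss evaluations are allowed.

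## I. Introduction

A data-driven controller often uses the same measurements twice: to estimate the disturbance distribution, and to shape the loss that is minimized next. A cost-to-go is fitted to the trajectory, a planner revises its reference, or other agents respond to past prices. The loss then depends on the sample, and its sample average can be badly biased. A Wasserstein ambiguity set is immune to this effect, because it covers all Lipschitz losses at once. However, its radius decays as $T^{-1/n}$, so the data requirement is exponential in the state dimension. This paper determines how much of that price an online controller has to pay.

*Literature Review.* Wasserstein Distributionally Robust Optimization (DRO) [3] rests on the convergence rate of empirical measures [4], [5]. Li, Fooladivanda and Martínez [1], [2] extended it to systems whose parameters and disturbance distribution are both unknown, by means of control-dependent ambiguity sets. Their regret bound contains the Wasserstein radius and a term that grows with the variation of the objective. Variation terms also govern methods that follow a drifting objective through its gradients [6], [7].

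Faster rates are known when the losses belong to one class of controlled complexity [8], or are drawn independently of the trajectory [9]. A loss that reacts to the past need not satisfy either condition. Adaptive data analysis [10], [11] allows reactive queries, but hides the sample from whoever asks them, which is not possible for the trajectory of a plant. For a fixed sample that is fully visible, the mean of a data-dependent loss cannot be estimated in general [12], [13]; see [14] for an approach to that problem through sample amplification.

The closest positive results concern multiplicative weights. For one bounded query per step on a domain of $N$ points, the exponentiated gradient method [15] gives an average error of order $(\log N/T)^{1/4}$. Related updates answer linear and convex-minimization queries under privacy constraints [16], [17]. These results do not determine the optimal rate when the whole disturbance is observed, the loss is Lipschitz, and a continuum of controls has to be compared.

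Our constructions use several known ideas: multiscale decomposition [5], Maurey's sampling argument in the form of small synthetic databases [18], Scheffé comparisons [19], the treatment of pairwise comparisons as an antisymmetric game [20], and optimism over a least-squares ellipsoid [21]. Our convex algorithm adapts the gradient queries of [17]. Our lower bound, like those of adaptive data analysis [11], hides information in the part of the support that has not been sampled.

*Statement of Contributions.* We consider the system model of [1], with bounded basis functions and with losses that may react to the past.

1. For $n\ge4$ and $mn\le T$, we construct ambiguity sets whose distributional radius is $(mn/T)^{1/4}T^{-1/n}+p/\sqrt T$, up to logarithms. They hold for all controls at most times, under any policy, and they yield an average regret of the same order.
2. We prove a lower bound that matches the first term in $m$, $n$ and $T$, even for known dynamics. For losses that are smooth in the state and $n\ge 8$, both bounds hold with $T^{-2/n}$ in place of $T^{-1/n}$.
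3. For jointly convex losses and control-affine systems, we obtain a bound that does not depend on $m$.
4. We show that neither the time average nor a computational cost exponential in $n$ can be avoided in general.

## II. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbb B$ for the closed unit ball of $\mathbb R^n$, and $\Pi$ for the projection onto $\mathbb B$. Further, $[N]:=\{1,\dots,N\}$ and $a_+:=\max\{a,0\}$. For a signed measure $\sigma$, its total variation norm is $\|\sigma\|_1$, and $\sigma\phi:=\int\phi\,d\sigma$. Convolution is denoted by $*$, the Dirac measure at $z$ by $\delta_{\{z\}}$, and relative entropy by $\mathrm{KL}$. For a function of the control, $\|F\|_\infty:=\sup_{u\in\mathcal U}|F(u)|$. The letters $c,C$ denote positive universal constants. Ties are broken measurably.

## III. Problem Statement, Motivation, and Learning of Ambiguity Sets

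Fix a horizon $T\ge2$ and consider the system

$$x_{t+1}=\sum_{i=1}^p\alpha_i^\star f^{(i)}(t,x_t,u_t)+w_t=:\Phi_t(u_t)\alpha^\star+w_t,\qquad 0\le t<T,\tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathcal U\subset\mathbb R^m$. The basis functions $f^{(i)}$ are known. The parameter $\alpha^\star$ and the distribution $\mathbb Q$ of $w_t$ are unknown. Let $\mathbb P_{t+1|t}(u)$ be the conditional distribution of $x_{t+1}$ under the control $u$.

At time $t$, the agent observes $x_t$ and a loss $\ell_t$, and faces the problem

$$\min_{u\in\mathcal U}\ J_t(u):=\mathbb E_{\mathbb P_{t+1|t}(u)}\big[\ell_t(u,x)\big].\tag{P}$$

It then selects $u_t$, possibly at random. As in [1], the instantaneous regret is $R_t:=J_t(u_t)-\min_uJ_t(u)$. We study its average

$$\bar R_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E[R_t].$$

Let $\mathcal F_t$ contain everything that has happened up to and including the selection of $u_t$.

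**Assumption III.1 (Sub-Gaussian disturbances).** Each $w_t\sim\mathbb Q$ is independent of $\mathcal F_t$. Moreover, $\mathbb E\,e^{\langle v,w_t\rangle}\le e^{\|v\|^2/2}$ for all $v$, and $\mathbb E(\|w_t\|-1)_+\le1/T$.

**Assumption III.2 (Bounded parametrization).** The set $\mathcal U$ is a compact subset of the unit ball, and $\|\alpha^\star\|\le1$. On $\mathcal U$, the map $\Phi_t$ is $1$-Lipschitz and $\|\Phi_t(u)\|\le1$.

**Assumption III.3 (Reactive losses of order $s\in\{1,2\}$).** Each $\ell_t$ is $1$-Lipschitz on $\mathbb R^m\times\mathbb R^n$. If $s=2$, then $\nabla_x\ell_t(u,\cdot)$ also exists and is $1$-Lipschitz. The loss $\ell_t$ is any measurable function of the history that precedes the selection of $u_t$. The rule that generates it is unknown to the agent and may depend on $\mathbb Q$ and $\alpha^\star$.

These assumptions imply $R_t\le3$.

**Remark III.1 (On the assumptions).** The unit constants fix the scale. Assumption III.1 holds for every zero-mean distribution on $\mathbb B$. It holds for a $\sigma$-sub-Gaussian one when lengths are measured in units of $C\sigma\sqrt{n+\log T}$. Assumption III.2 sets aside the question of stabilization. Our lower bounds use the reactivity in Assumption III.3. For a time-invariant loss, the functions $w\mapsto\ell(u,z+w)$ form a single family with $m+n$ parameters, to which ordinary uniform convergence applies.

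**Example 1 (Control with a learned cost-to-go):** Let $\ell_t(u,x)=\ell_1(u)+\ell_{2,t}(x)$, where an external routine refits the Lipschitz function $\ell_{2,t}$ to the whole trajectory. Nothing is assumed about the stability or the size of that routine.

**Example 2 (Resource allocation in a reacting market):** The state is a vector of returns, and $\Phi_t$ does not depend on $u$. A counterparty who knows $\mathbb Q$, and has seen the same prices as the agent, designs the contracts whose payoffs define $\ell_t$.

### A. Online Construction of Ambiguity Sets

We correct the empirical distribution of the residuals online, one spatial scale at a time.

**Step 1: (Parameter learning)** With $\Phi_\tau:=\Phi_\tau(u_\tau)$, let

$$V_t:=I+\sum_{\tau<t}\Phi_\tau^\top\Phi_\tau,\qquad \hat\alpha_t:=\arg\min_{\|\alpha\|\le1}\ \|\alpha\|^2+\sum_{\tau<t}\|x_{\tau+1}-\Phi_\tau\alpha\|^2,$$

$$H_t(u):=\rho\,\|\Phi_t(u)V_t^{-1/2}\|,\qquad \rho:=1+\sqrt{(p+2)\log(1+T)}.$$

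The residual is $\hat w_t:=\Pi(x_{t+1}-\Phi_t(u_t)\hat\alpha_t)$. The predicted loss, as a function of the disturbance, is $\psi_{t,u}(w):=\ell_t(u,\Phi_t(u)\hat\alpha_t+w)$.

**Step 2: (Separation of scales)** Let $\bar\jmath:=\lceil\log_2T\rceil$. For $0\le j\le\bar\jmath$, let $\nu_j$ be the uniform distribution on $2^{-j}\mathbb B$, and let $K_j:=\nu_j*\nu_{j+1}*\cdots*\nu_{\bar\jmath}$. Define

$$\phi^0_{t,u}:=\psi_{t,u}-\psi_{t,u}(0),\qquad \phi^j_{t,u}:=\psi_{t,u}-\nu_{j-1}*\psi_{t,u}\quad(j\ge1).$$

Each $\phi^j_{t,u}(w)$ is $2$-Lipschitz in $w$ and $4$-Lipschitz in $u$. On $3\mathbb B$ it is bounded by $A_j:=3\cdot2^{-js}$, where the case $s=2$ uses the symmetry of $\nu_{j-1}$. Since $K_{j-1}=\nu_{j-1}*K_j$, a telescoping sum gives

$$\Big|\,\mathbb P\psi_{t,u}-\psi_{t,u}(0)-\sum_{j=0}^{\bar\jmath}(\mathbb P*K_j)\phi^j_{t,u}\Big|\le\frac1T\tag{2}$$

for every distribution $\mathbb P$ on $\mathbb B$. The measures $\mathbb P*K_j$ are supported on $3\mathbb B$.

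**Step 3: (Candidate corrections)** Divide time into epochs $M\le t<\min\{2M,T\}$, with $M=1,2,4,\dots$. At the start of an epoch, set $\hat{\mathbb P}:=\frac1M\sum_{\tau<M}\delta_{\{\hat w_\tau\}}$ and

$$\gamma_j:=\min\Big\{2,\sqrt{(3\cdot2^j)^n/M}\Big\},\qquad k_j:=\big\lceil\gamma_j\sqrt{mM/n}\,\big\rceil .$$

Let $\Gamma\subset3\mathbb B$ be a $1/T$-net of $3\mathbb B$ with $|\Gamma|\le(7T)^n$. The set $\mathcal E_j$ of candidates consists of the signed measures

$$e=\frac{\lambda}{k_j}\sum_{i=1}^{k_j}\varepsilon_i\delta_{\{z_i\}},\qquad z_i\in\Gamma,\quad\varepsilon_i=\pm1,\quad\lambda\in\{0,\tfrac1T,\dots,2\}.$$

Thus $\log|\mathcal E_j|\le Ck_jn\log T$. At time $t$, the candidate $e$ predicts $F^e_t(u):=(\hat{\mathbb P}*K_j+e)\phi^j_{t,u}$.

**Step 4: (Online tournament)** Each scale keeps a distribution $\pi_t$ on $\mathcal E_j$, which is uniform at the start of the epoch. Its prediction is $\hat F^j_t:=\sum_e\pi_t(e)F^e_t$.

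Once $\hat w_t$ is available, let $Y_t(u):=(K_j*\phi^j_{t,u})(\hat w_t)$. For each unordered pair $\{e,e'\}$, select a control $u$ that maximizes $|F^e_t-F^{e'}_t|$, and define

$$S_t(e,e'):=\operatorname{sign}\big(F^e_t(u)-F^{e'}_t(u)\big)\Big(Y_t(u)-\frac{F^e_t(u)+F^{e'}_t(u)}2\Big),$$

with $\operatorname{sign}(0)=0$. These controls are never applied to the system. The update is

$$\pi_{t+1}(e)\propto\pi_t(e)\exp\big(\eta_jg_t(e)\big),\qquad g_t(e):=\sum_{e'}\pi_t(e')S_t(e,e'),\tag{3}$$

where $\eta_j:=(4A_j)^{-1}\sqrt{2\log|\mathcal E_j|/M}$.

The estimate of the objective of (P) is

$$\hat J_t(u):=\psi_{t,u}(0)+\sum_{j=0}^{\bar\jmath}\hat F^j_t(u),\tag{4}$$

where the sum is omitted at $t=0$. Given a radius $\hat\epsilon_t(u)$, the ambiguity set is

$$\mathcal P_{t+1}(u):=\big\{\mathbb P:\ |\mathbb E_{\mathbb P}[\ell_t(u,x)]-\hat J_t(u)|\le\hat\epsilon_t(u)\big\}.$$

Unlike a Wasserstein ball, it constrains only the current loss.

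**Theorem III.1 (Online guarantee for all controls).** Let Assumptions III.1–III.3 hold, with $n\ge4s$ and $mn\le T$. Define

$$\Delta_t:=\sup_{u\in\mathcal U}\big(|\hat J_t(u)-J_t(u)|-H_t(u)\big)_+ .$$

Under any causal policy,

$$\frac1T\sum_{t<T}\mathbb E[\Delta_t]\le\epsilon_T:=C\log^2T\left[\Big(\frac{mn}T\Big)^{1/4}T^{-s/n}+\frac p{\sqrt T}\right].\tag{5}$$

Consequently, for $\beta\in(0,1)$ and $\hat\epsilon_t(u):=\epsilon_T/\beta+H_t(u)$,

$$\frac1T\sum_{t<T}\operatorname{Prob}\Big(\mathbb P_{t+1|t}(u)\in\mathcal P_{t+1}(u)\ \text{ for all }u\in\mathcal U\Big)\ge1-\beta .\tag{6}$$

*Idea of the Proof.* At scale $j$, the error of the empirical distribution is a signed measure of mass about $\gamma_j$. Imagine drawing $k$ points from it. A loss can be tailored to the observed sample, but not to this imaginary one. The imaginary sample therefore corrects a typical loss of the epoch to within $A_j\gamma_j\sqrt{m/k}$, for all controls. It is also one of the candidates, and the tournament competes with every candidate at a cost of $A_j\sqrt{kn/M}$ per step. Balancing the two terms gives $A_j\sqrt{\gamma_j}\,(mn/M)^{1/4}$, which is largest near the scale $2^{-j}=M^{-1/n}$.

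All complete proofs are in the appendix.

## IV. Online Algorithms

### A. Lipschitz Losses

On the event in (6), the function $\hat J_t+\hat\epsilon_t$ bounds the expected loss of every control from above. Its minimizer, which is the distributionally robust decision, satisfies $R_t\le2\hat\epsilon_t(u_t^\star)$ for any solution $u_t^\star$ of (P). However, nothing forces $H_t(u_t^\star)$ to vanish under that decision. We therefore keep the upper bound as a certificate, and select the control with the lower bound.

**Online Procedure:**

> **Algorithm 1.** For $t=0,\dots,T-1$:
> 1. Observe $x_t$ and $\ell_t$. Compute $\hat\alpha_t$, $H_t$ and $\hat J_t$.
> 2. Apply $u_t\in\arg\min_{u\in\mathcal U}\ \hat J_t(u)-H_t(u)$.
> 3. Observe $x_{t+1}$ and run (3) at every scale.

**Theorem IV.1 (Regret bound for Lipschitz losses).** Under the hypotheses of Theorem III.1, Algorithm 1 satisfies

$$\bar R_T\le C\log^2T\left[\Big(\frac{mn}T\Big)^{1/4}T^{-s/n}+\frac p{\sqrt T}\right].$$

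Up to logarithms, $mn/\epsilon^4+p^2/\epsilon^2$ steps therefore suffice for an average regret $\epsilon$. A Wasserstein radius reaches the same level after about $\epsilon^{-n}$ steps. The loss may change completely from one step to the next.

### B. Convex Losses

For convex problems, it suffices to predict one gradient per step.

**Assumption IV.1 (Convex loss and control-affine system).** The set $\mathcal U$ is convex, each $\Phi_t$ is affine in $u$, and each $\ell_t$ is jointly convex.

Let $\mu:=\min\{1,(p^2\log^2T/T)^{1/4}\}$ and $\eta:=\sqrt{\log|\Gamma|/T}$. Let $\ell_t^\mu$ be the Moreau envelope of $\ell_t$ in both variables, with parameter $\mu$. It is convex and satisfies $\ell_t^\mu\le\ell_t\le\ell_t^\mu+\mu/2$. Its gradient has norm at most one and is $1/\mu$-Lipschitz [22].

> **Algorithm 2.** Let $q_0$ be uniform on $\Gamma$. For $t=0,\dots,T-1$:
> 1. Compute $\bar u_t\in\arg\min_{u\in\mathcal U}\sum_{z\in\Gamma}q_t(z)\,\ell^\mu_t(u,\Phi_t(u)\hat\alpha_t+z)$.
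> 2. With probability $\mu$, apply a maximizer of $H_t$. Otherwise, apply $\bar u_t$.
> 3. Let $D_t(w):=\nabla\ell^\mu_t(\bar u_t,\Phi_t(\bar u_t)\hat\alpha_t+w)$ and $\xi_t:=D_t(\hat w_t)-q_tD_t$.
> 4. Update $q_{t+1}(z)\propto q_t(z)\exp(\eta\langle\xi_t,D_t(z)\rangle)$.

**Theorem IV.2 (Regret bound for convex losses).** Let Assumptions III.1–III.3 and IV.1 hold. For all $m$ and $n$, Algorithm 2 satisfies

$$\bar R_T\le C\Big(\frac{n\log T+p^2\log^2T}{T}\Big)^{1/4}.$$

## V. Optimality of the Regret Bounds

We call an instance *elementary* if it satisfies Assumptions III.1–III.3, $\mathcal U$ is the unit ball, and $x_{t+1}=w_t\in\mathbb B$. In such an instance the agent knows the dynamics and observes every disturbance exactly.

**Theorem V.1 (Minimax lower bounds).** Let $mn\le T$ and $s\in\{1,2\}$. For every randomized algorithm, the following hold.

1. Some elementary instance of order $s$ has $\bar R_T\ge c\,(mn/T)^{1/4}\,T^{-s/n}$.
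2. Some elementary instance of order $2$, with jointly convex losses, has $\bar R_T\ge c\,(n/T)^{1/4}\,T^{-2/n}$.
3. For each prescribed $t<T$, some elementary instance of order $s$ has $\mathbb E[R_t]\ge c\,T^{-s/n}$.

Fix $p$ and disregard logarithms. Part 1 shows that Theorem IV.1 is optimal throughout its range. It also shows that (5) is optimal, since minimizing any estimate $\hat J_t$ gives $R_t\le2\|\hat J_t-J_t\|_\infty$. Part 2 shows that Theorem IV.2 is optimal for $\log T\le n\le T$, and that convexity does not improve Theorem IV.1 for smooth losses and fixed $m$. Part 3 shows that no method beats the Wasserstein radius at a prescribed time.

## VI. Implementation

Algorithm 1 keeps up to $\exp(C\sqrt{mnT}\log T)$ weights. Algorithm 2 solves a convex program with up to $(7T)^n$ scenarios. We do not claim that these costs are the least possible. However, a cost that is exponential in $n$ is unavoidable for methods that access the loss by evaluating it.

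**Theorem VI.1 (Cost of escaping the curse of dimensionality).** Suppose that an algorithm accesses the current and past losses only through an oracle that returns the value and the least-norm subgradient at a chosen point. If it makes at most $q\ge1$ calls per step, then some elementary instance of order $1$, with jointly convex losses, has

$$\bar R_T\ge c\,(qT^2)^{-2/n}.$$

An average regret $\epsilon$ thus requires $qT^2\ge(c/\epsilon)^{n/2}$. This applies to first-order implementations of sample-average control and of its Lipschitz-regularized version, including the scheme of [1] when it is used with reactive losses.

## VII. Conclusions

For reactive Lipschitz losses, $n\ge4$, $mn\le T$ and fixed $p$, the optimal average regret is the Wasserstein radius multiplied by $(mn/T)^{1/4}$, up to logarithms. Polynomially many samples therefore suffice, although polynomially many loss evaluations do not. For nonsmooth convex losses and $n\ll\log T$, our upper and lower bounds differ by a factor $T^{O(1/n)}$. Closing this gap and treating unbounded basis functions remain open.

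## Appendix

### A. Analysis of the learning procedure

Let $d_t:=\|\Phi_t(u_t)(\alpha^\star-\hat\alpha_t)\|\le2$, which is $\mathcal F_t$-measurable. Let $\bar w_t:=\Pi(w_t)$, with distribution $\bar{\mathbb Q}$. Since $\Pi$ is $1$-Lipschitz, $\|\hat w_t-\bar w_t\|\le d_t$. By Assumptions III.1 and III.3,

$$|J_t(u)-\bar{\mathbb Q}\psi_{t,u}|\le\|\Phi_t(u)(\alpha^\star-\hat\alpha_t)\|+1/T.\tag{7}$$

**Lemma A.1 (Parameter error).** With probability at least $1-1/T$, we have $\|\Phi_t(u)(\alpha^\star-\hat\alpha_t)\|\le H_t(u)$ for all $t<T$ and $u\in\mathcal U$. Moreover,

$$\sum_{t<T}H_t(u_t)^2\le Cp^2\log^2T,\qquad\mathbb E\sum_{t<T}d_t^2\le Cp^2\log^2T.\tag{8}$$

*Proof.* We follow [21]. Let $Z_t:=\sum_{\tau<t}\Phi_\tau^\top w_\tau$. For each $v$, the process $\exp(\langle v,Z_t\rangle-\frac12v^\top(V_t-I)v)$ is a supermartingale. Averaging over a standard Gaussian $v$ shows that $(\det V_t)^{-1/2}\exp(\frac12Z_t^\top V_t^{-1}Z_t)$ is one too, with initial value one. Since $\det V_t\le(1+T)^p$, Ville's inequality gives $Z_t^\top V_t^{-1}Z_t\le(p+2)\log(1+T)$ for all $t<T$, with probability at least $1-1/T$.

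The unconstrained ridge estimate has error $V_t^{-1}(Z_t-\alpha^\star)$. The estimate $\hat\alpha_t$ is its projection, in the $V_t$-norm, onto a convex set containing $\alpha^\star$. Hence $\|V_t^{1/2}(\hat\alpha_t-\alpha^\star)\|\le\rho$ on this event, which proves the first claim.

The matrix $G_t:=\Phi_tV_t^{-1}\Phi_t^\top$ satisfies $0\preceq G_t\preceq I$. Therefore

$$\|G_t\|\le2\log\det(I+G_t)=2\log(\det V_{t+1}/\det V_t).$$

Summing gives the first bound in (8). The second follows, because the exceptional event contributes at most $4$. ∎

For the next two lemmas, fix an epoch and a scale $j$, and let $F_t(u):=(\bar{\mathbb Q}*K_j)\phi^j_{t,u}$.

**Lemma A.2 (An accurate candidate).** There is a random candidate $e^\star\in\mathcal E_j$, determined by $w_0,\dots,w_{M-1}$ and by auxiliary randomness independent of the trajectory, such that every $t$ in the epoch satisfies

$$\mathbb E\|F^{e^\star}_t-F_t\|_\infty\le CA_j\gamma_j\sqrt{\frac{m\log T}{k_j}}+\frac2M\sum_{\tau<M}\mathbb E[d_\tau]+\frac CT.$$

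*Proof.* Let $\tilde{\mathbb P}:=\frac1M\sum_{\tau<M}\delta_{\{\bar w_\tau\}}$ and $\sigma:=(\bar{\mathbb Q}-\tilde{\mathbb P})*K_j$. The density of $K_j$ is at most $1/\mathrm{vol}(2^{-j}\mathbb B)$, and the $\bar w_\tau$ are i.i.d. Hence the density of $\sigma$ satisfies

$$\mathbb E\int\sigma(z)^2dz\le\frac1{M\,\mathrm{vol}(2^{-j}\mathbb B)}.$$

The Cauchy–Schwarz inequality on $3\mathbb B$, together with $\|\sigma\|_1\le2$, gives $\mathbb E\|\sigma\|_1\le\gamma_j$.

Draw $k_j$ points independently from $|\sigma|/\|\sigma\|_1$. Give each point the mass $\|\sigma\|_1/k_j$ and the sign of $\sigma$ at that point. Call the resulting measure $\tilde e$, with $\tilde e=0$ if $\sigma=0$.

This draw has no effect on the trajectory. Conditionally on the whole trajectory, the functions $\phi^j_{t,u}$ are therefore fixed. Each $\tilde e\phi^j_{t,u}$ is then an average of $k_j$ i.i.d. variables, with mean $\sigma\phi^j_{t,u}$ and modulus at most $A_j\|\sigma\|_1$. Apply Hoeffding's maximal inequality on a $1/T$-net of $\mathcal U$ with at most $(3T)^m$ points, and take expectations:

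$$\mathbb E\sup_u|(\tilde e-\sigma)\phi^j_{t,u}|\le CA_j\gamma_j\sqrt{m\log T/k_j}+C/T.$$

Obtain $e^\star$ from $\tilde e$ by moving its points to $\Gamma$ and rounding $\|\sigma\|_1$ down to a multiple of $1/T$. This changes each integral by at most $C/T$. Finally,

$$F_t^{e^\star}(u)-F_t(u)=(e^\star-\sigma)\phi^j_{t,u}+\big((\hat{\mathbb P}-\tilde{\mathbb P})*K_j\big)\phi^j_{t,u},$$

and the last term has modulus at most $\frac2M\sum_{\tau<M}d_\tau$. ∎

**Lemma A.3 (Tournament inequality).** With sums taken over the epoch,

$$\mathbb E\sum_t\|\hat F^j_t-F_t\|_\infty\le3\,\mathbb E\sum_t\|F^{e^\star}_t-F_t\|_\infty+4\,\mathbb E\sum_td_t+8A_j\sqrt{2M\log|\mathcal E_j|}.$$

*Proof.* We have $|Y_t|\le A_j$ and $|F_t^e|\le3A_j$, so $|g_t|\le4A_j$. Since $S_t$ is antisymmetric, $\sum_e\pi_t(e)g_t(e)=0$. By Hoeffding's lemma, the normalizing constant in (3) is at most $\exp(8\eta_j^2A_j^2)$. The final weight of a candidate is at most one. Thus, on every trajectory and for every $e$,

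$$\sum_tg_t(e)\le\frac{\log|\mathcal E_j|}{\eta_j}+8\eta_jA_j^2M=4A_j\sqrt{2M\log|\mathcal E_j|}.\tag{9}$$

Let $\mathbb E_t$ denote expectation given $\mathcal F_t$ and $e^\star$. The disturbance $w_t$ is independent of both, so $|\mathbb E_tY_t(u)-F_t(u)|\le2d_t$ for every $\mathcal F_t$-measurable $u$. Use this at the control selected for the pair $\{e^\star,e'\}$, together with

$$Y_t-\tfrac12(F_t^{e^\star}+F_t^{e'})=(Y_t-F_t^{e^\star})+\tfrac12(F_t^{e^\star}-F_t^{e'}).$$

We obtain

$$\mathbb E_tS_t(e^\star,e')\ge\tfrac12\|F^{e^\star}_t-F^{e'}_t\|_\infty-\|F_t^{e^\star}-F_t\|_\infty-2d_t.$$

Averaging over $e'\sim\pi_t$ and using the triangle inequality gives

$$\|\hat F^j_t-F_t\|_\infty\le3\|F^{e^\star}_t-F_t\|_\infty+4d_t+2\,\mathbb E_tg_t(e^\star).$$

Sum over $t$, take expectations, and apply (9) to $e^\star$. ∎

### B. Construction of hard instances

Let $\mathcal Y$ be a finite set, $\Omega:=[N]\times\mathcal Y$, and

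$$h:=\tfrac12(2|\Omega|+1)^{-1/n}.\tag{10}$$

There are points $\pm z_\omega\in\frac12\mathbb B$, $\omega\in\Omega$, at mutual distances at least $h$. Indeed, select the pairs greedily. While fewer than $|\Omega|$ pairs have been selected, the balls of radius $h$ around them and around the origin have too little volume to cover $\frac12\mathbb B$. We call these points *sites*, and regard a function $\varphi$ on $\Omega$ as a function on the sites.

Each *cell* $i\in[N]$ carries a *label* $y_i\in\mathcal Y$. Let $\mathbb Q$ be uniform on the points $\pm z_{(i,y_i)}$. It is symmetric, so Assumption III.1 holds. A disturbance reveals a uniformly drawn cell and its label. A cell is *open* until it is first drawn. We write $\bar\varphi:=\frac1N\sum_i\varphi(i,y_i)$.

Let $\chi(v):=(1-\|v\|^2)_+^2$. By comparing volumes, fix controls $u^1,\dots,u^{2^m}$ in the unit ball at mutual distances at least $1/2$.

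**Lemma B.1 (Encoding functions as losses).** Let $x_{t+1}=w_t$, and let the functions $\varphi,\varphi^r$ on $\Omega$ take values in $[-1,1]$.

(a) There is a loss of order $s$ whose expectation is $J(u)=-\frac{h^s}{32}\sum_{r=1}^{2^m}\chi(4(u-u^r))\bar\varphi^r$.

(b) There is a jointly convex loss of order $1$ whose expectation on $\mathcal U$ is $J(u)=\mathrm{const}-\frac{h^2}{80}\,u^{(1)}\bar\varphi$, where $u^{(1)}$ is the first coordinate of $u$. Near any point $(u,x)$, this loss depends on $\varphi$ only through the site within distance $h/3$ of $x$, if there is one.

(c) If the atoms of $\mathbb Q$ are multiplied by two, a jointly convex loss of order $2$ has an expectation of the form in (b).

In each case, the loss depends on the labels only through the given functions.

*Proof.* (a) Summing over the sites $z$, take

$$\ell(u,x):=-\frac{h^s}{32}\sum_{r,z}\varphi^r(z)\,\chi(4(u-u^r))\,\chi(2(x-z)/h).$$

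The terms are nonzero on disjoint sets. The gradient of $\chi$ has norm at most $2$ and is $8$-Lipschitz, which gives Assumption III.3.

(b) Write $a:=u^{(1)}$ and $\kappa:=h^2/40$. Let $B(x):=\|x\|^2/2$ on $\mathbb B$, and $B(x):=\|x\|-1/2$ outside. Define

$$\tilde\ell(u,x):=\max\Big\{B(x)+\kappa(|a|-1)_+,\ \max_z\big[\langle z,x\rangle-\tfrac12\|z\|^2+\kappa(1-a\varphi(z))\big]\Big\}.$$

This function is convex and $2$-Lipschitz. The term of the site $z$ exceeds the first term by at most $2\kappa-B_z(x)$, where $B_z(x):=B(x)-\langle z,x\rangle+\frac12\|z\|^2$.

The function $B_z$ is convex and equals $\frac12\|x-z\|^2$ for $\|x-z\|\le\frac12$. Thus $B_z(x)\ge h^2/18>2\kappa$ whenever $\|x-z\|\ge h/3$, which proves the locality claim. For $|a|\le1$, the term of $z$ attains the maximum at $x=z$, so

$$\tilde\ell(u,z)=\tfrac12\|z\|^2+\kappa(1-a\varphi(z)).$$

Take $\ell:=\tilde\ell/2$.

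(c) Take $\ell(u,x):=\frac12\min_v\{\tilde\ell(u,x-v)+\frac12\|v\|^2\}$. This is half of a Moreau envelope in $x$, so it is jointly convex and of order $2$. For $|a|\le1$ we have $z\in\partial_x\tilde\ell(u,z)$. The minimum at $x=2z$ is therefore attained at $v=z$, and it equals $\|z\|^2+\kappa(1-a\varphi(z))$. ∎

We now draw the labels at random. Let $N:=10^6T$ and $\mathcal Y:=\{\pm1\}^n$, so that (10) gives $h\ge cT^{-1/n}$. Fix an integer $L\ge1$ and let $\theta:=1/(2\sqrt L)$. For each *channel* $(a,l)\in[n]\times[L]$, draw an independent uniform vector $v^{a,l}\in\{\pm1\}^N$. Given these vectors, draw the label bits independently, with

$$\operatorname{Prob}(y_{i,a}=1)=\tfrac12+\tfrac14\sin\Big(\theta\sum_{l=1}^Lv_i^{a,l}\Big).\tag{11}$$

A *block* is a fixed interval of at most $mL$ time steps. Different blocks are disjoint and use different channels. Consider a block with channel $(a,l)$, and let $\mathcal O$ be the set of cells that are open when it starts. Draw $b$ uniformly from $[2^m]$. Let $\omega^b:=v^{a,l}$, and let $\omega^r\in\{\pm1\}^N$ be fresh uniform vectors for $r\ne b$. Throughout the block, the agent is shown the functions

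$$\varphi^r(i,y):=\omega_i^r\,y_a\,\mathbf 1\{i\in\mathcal O\},\qquad r\in[2^m].$$

**Lemma B.2 (The best function stays hidden).** In each block, $\bar\varphi^r=\vartheta\,\mathbf 1\{r=b\}+\zeta_r$, where

$$\vartheta\ge\frac1{10\sqrt L},\qquad\mathbb E\max_r|\zeta_r|\le\sqrt{3m/N}.$$

Moreover, every guess $\hat b$ made by the agent during the block satisfies $\operatorname{Prob}(\hat b\ne b)\ge0.1$.

*Proof.* The set $\mathcal O$ depends only on the sequence of drawn cells, and $|\mathcal O|\ge N/2$. Condition on $b$ and $\mathcal O$. For each $r$, the signs $\omega_i^ry_{i,a}$, $i\in\mathcal O$, are i.i.d. Their mean is zero if $r\ne b$. If $r=b$, then by (11) their mean is

$$\theta':=\tfrac12\sin\theta\,\cos^{L-1}\theta\ \ge\ \tfrac12\,(0.95\,\theta)\big(1-\tfrac12L\theta^2\big)\ \ge\ \frac1{5\sqrt L}.$$

Let $\vartheta:=\theta'|\mathcal O|/N$. Hoeffding's maximal inequality gives $\mathbb E\max_r|\zeta_r|\le\sqrt{2\log(2^{m+1})/N}\le\sqrt{3m/N}$.

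For the last claim, let $\mathcal G$ be generated by:

- the drawn cells, the signs of the drawn sites, and the agent's randomness;
- the vectors of all other channels, and the variables $b,\omega^r$ of all other blocks;
- all label bits except $y_{i,a}$, $i\in\mathcal O$;
- the restrictions to $\mathcal O$ of the vectors $\omega^r$ of this block.

Whatever the value of $b$, these restrictions are independent uniform vectors, given the first three items. Hence $b$ is uniform given $\mathcal G$. The guess $\hat b$ depends only on $\mathcal G$ and on at most $mL$ of the bits $y_{i,a}$, $i\in\mathcal O$, whose indices are $\mathcal G$-measurable.

Let $P_r$ be the distribution of these bits given $\mathcal G$ and $b=r$. Let $P_0$ be their distribution when the term of the current channel is deleted from (11). Both are product distributions. Their parameters lie in $[\frac14,\frac34]$ and differ by at most $\theta/4$. Hence

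$$\mathrm{KL}(P_r\|P_0)\le mL\,\frac{(\theta/4)^2}{3/16}=\frac m{12}.$$

If the bits were drawn from $P_0$, the guess would be correct with probability $2^{-m}$. By the data-processing inequality, the true success probability $P$ satisfies

$$Pm\log2-\mathrm{Ent}(P)\le m/12,$$

where $\mathrm{Ent}$ is the binary entropy in nats. For $P\ge0.9$, the left side is at least $0.62m-0.33>m/12$. Thus $P<0.9$. ∎

### C. Proofs of the theorems

**Proof of Theorem III.1.** By (2), (4) and (7), every $t\ge1$ satisfies

$$\Delta_t\le\sum_{j=0}^{\bar\jmath}\big\|\hat F^j_t-(\bar{\mathbb Q}*K_j)\phi^j_{t,\cdot}\big\|_\infty+\frac2T$$

on the event of Lemma A.1. Outside that event, the same bound holds with $2$ added. This correction, the terms $2/T$, and the time $t=0$ contribute at most $C$ to $\sum_t\mathbb E[\Delta_t]$.

Fix an epoch and a scale. By (8) and the Cauchy–Schwarz inequality, $\mathbb E\sum_{t<\min\{2M,T\}}d_t\le Cp\sqrt M\log T$. Lemmas A.2 and A.3 then bound the contribution of this epoch and scale by

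$$CMA_j\sqrt{\log T}\left(\gamma_j\sqrt{\frac m{k_j}}+\sqrt{\frac{k_jn}M}\right)+Cp\sqrt M\log T.$$

By the choice of $k_j$, the expression in parentheses is at most $2\sqrt{\gamma_j}\,(mn/M)^{1/4}+\sqrt{n/M}$.

Since $s/n\le1/4$, we have $\min\{1,y\}^{1/4}\le y^{s/n}$ for all $y>0$. Therefore

$$A_j\sqrt{\gamma_j}\le3\sqrt2\cdot2^{-js}\big((3\cdot2^j)^n/M\big)^{s/n}\le CM^{-s/n}.$$

The contribution is thus at most

$$C\log T\,\Big[(mn)^{1/4}M^{3/4-s/n}+\sqrt{nM}+p\sqrt M\Big].$$

All exponents of $M$ are at least $1/2$, so the sum over epochs is at most a constant times the value at $M=T$. There are at most $C\log T$ scales.

It remains to absorb the term $\sqrt{nT}$, for which it suffices that $nT^{4s/n}\le CT$. For $4s\le n\le16$, use $T^{4s/n}\le T$. For $16<n\le\sqrt T$, use $T^{4s/n}\le\sqrt T$. For $\sqrt T<n\le T$, use $T^{4s/n}\le T^{8/\sqrt T}\le C$. This proves (5).

The event in (6) contains $\{\Delta_t\le\epsilon_T/\beta\}$, so (6) follows from Markov's inequality. ∎

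**Proof of Theorem IV.1.** Let $u_t^\star$ solve (P). The definitions of $\Delta_t$ and $u_t$ give

$$J_t(u_t)-2H_t(u_t)-\Delta_t\le\hat J_t(u_t)-H_t(u_t)\le\hat J_t(u_t^\star)-H_t(u_t^\star)\le J_t(u_t^\star)+\Delta_t.$$

Thus $R_t\le2\Delta_t+2H_t(u_t)$. Apply (5), (8) and the Cauchy–Schwarz inequality. ∎

**Proof of Theorem IV.2.** If $\mu=1$, the claim follows from $R_t\le3$. Otherwise $p^2\log^2T=T\mu^4$.

Let $q$ be the distribution of the point of $\Gamma$ nearest to $\bar w_0$, and let $e_t:=(q-q_t)D_t$. Since $D_t$ is $1/\mu$-Lipschitz,

$$\mathbb E[\xi_t\mid\mathcal F_t]=e_t+b_t,\qquad\|b_t\|\le(d_t+1/T)/\mu.$$

We have $\|D_t\|\le1$ and $\|\xi_t\|\le2$. Hoeffding's lemma therefore gives

$$\mathrm{KL}(q\|q_{t+1})-\mathrm{KL}(q\|q_t)=-\eta\langle\xi_t,qD_t\rangle+\log q_te^{\eta\langle\xi_t,D_t\rangle}\le-\eta\langle\xi_t,e_t\rangle+2\eta^2.$$

Take expectations, use $2\langle e_t+b_t,e_t\rangle\ge\|e_t\|^2-\|b_t\|^2$, and sum over $t$. With (8), this yields

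$$\mathbb E\sum_t\|e_t\|^2\le\frac{2\log|\Gamma|}\eta+4\eta T+\mathbb E\sum_t\|b_t\|^2\le6\sqrt{T\log|\Gamma|}+CT\mu^2.\tag{12}$$

Let $X_t(u):=(u,\Phi_t(u)\hat\alpha_t)$. This map is affine, and $X_t(\mathcal U)$ has diameter at most $3$. The optimality of $\bar u_t$ gives $\langle q_tD_t,X_t(u)-X_t(\bar u_t)\rangle\ge0$ for all $u\in\mathcal U$. Let $G_t(u):=\sum_zq(z)\ell_t^\mu(X_t(u)+(0,z))$. By convexity,

$$G_t(u)-G_t(\bar u_t)\ge\langle qD_t,X_t(u)-X_t(\bar u_t)\rangle\ge-3\|e_t\|.$$

On the event of Lemma A.1, (7) gives $\|G_t-J_t\|_\infty\le\mu/2+2/T+\|H_t\|_\infty$. Accounting for the exceptional event and for the exploration steps, we obtain

$$\mathbb E[R_t]\le3\,\mathbb E\|e_t\|+2\,\mathbb E\|H_t\|_\infty+4\mu+C/T.$$

A maximizer of $H_t$ is applied with probability $\mu$. By (8),

$$\mu\,\mathbb E\sum_t\|H_t\|_\infty\le\mathbb E\sum_tH_t(u_t)\le Cp\sqrt T\log T=CT\mu^2.$$

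Together with (12), this gives $\bar R_T\le C(\log|\Gamma|/T)^{1/4}+C\mu$. ∎

**Proof of Theorem V.1.** We use the random instances of Appendix B. Once the labels and the variables $b,\omega^r$ are fixed, each loss is a function of the past disturbances. It therefore suffices to bound the regret on average over the instance.

*Part 1.* Let $L:=\lceil\sqrt{T/(mn)}\rceil\le2\sqrt{T/(mn)}$. The $nL$ channels provide enough blocks of length $mL$ to cover the horizon. In each block, use the loss of Lemma B.1(a).

Let $u^{\hat b}$ be the point $u^r$ nearest to $u_t$. Then $J_t(u_t)=-\frac{h^s}{32}\lambda\bar\varphi^{\hat b}$ for some $\lambda\in[0,1]$, while $J_t(u^b)=-\frac{h^s}{32}\bar\varphi^b$. By Lemma B.2,

$$\mathbb E[R_t]\ge\frac{h^s}{32}\,\mathbb E\Big[\vartheta\mathbf 1\{\hat b\ne b\}-2\max_r|\zeta_r|\Big]\ge\frac{h^s}{32}\Big(\frac{0.01}{\sqrt L}-0.0035\sqrt{\frac mT}\Big).\tag{13}$$

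Since $\sqrt{m/T}\le(mn/T)^{1/4}$, the last factor is at least $0.003\,(mn/T)^{1/4}$. The claim follows from $h\ge cT^{-1/n}$.

*Part 2.* Use the blocks of Part 1 with $m$ replaced by $1$, so that each block has two functions. Apply Lemma B.1(c) to $\varphi:=(\varphi^1-\varphi^2)/2$. Define $\hat b:=1$ with probability $(1+u_t^{(1)})/2$, and $\hat b:=2$ otherwise. Over this draw, the mean of $\bar\varphi^{\hat b}$ is $u_t^{(1)}\bar\varphi+(\bar\varphi^1+\bar\varphi^2)/2$. Hence

$$\mathbb E[R_t]\ge\frac{h^2}{80}\,\mathbb E[\bar\varphi^b-\bar\varphi^{\hat b}],$$

and we conclude as in (13).

*Part 3.* Take $L=1$ and a single block, consisting of the prescribed time. Use the zero loss at all other times. Then (13) gives $\mathbb E[R_t]\ge ch^s$. ∎

**Proof of Theorem VI.1.** Let $N:=2T$ and $\mathcal Y:=[4qT]$, so that (10) gives $h\ge c(qT^2)^{-1/n}$. Draw the labels uniformly and independently, and draw independent uniform signs $b_t$. Let $\mathcal O_t$ be the set of cells that are open at time $t$. Apply Lemma B.1(b) to

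$$\varphi_t(i,y):=b_t\,\mathbf 1\{i\in\mathcal O_t,\ y=y_i\}.$$

Since $\bar\varphi_t=b_t|\mathcal O_t|/N$ and $|\mathcal O_t|\ge N/2$, we have $R_t\ge\frac{h^2}{160}(1-u_t^{(1)}b_t)$.

Each oracle call inspects at most one site. Consider a modified run, in which every call that inspects a currently open cell is answered as if the function vanished at that site. Condition on the sequence of drawn cells. In the modified run, the calls and the decision at time $t$ are independent of $b_t$ and of the labels of the cells in $\mathcal O_t$. Therefore $\mathbb E[u_t^{(1)}b_t]=0$ in that run, and each call inspects the true site of an open cell with probability at most $1/(4qT)$.

The true and modified runs agree unless such a call occurs. There are at most $qT$ calls, so the runs differ with probability at most $1/4$. In the true run, it follows that $\mathbb E[1-u_t^{(1)}b_t]\ge1/2$, and hence $\mathbb E[R_t]\ge h^2/320$ for every $t$. Some realization of the labels and signs gives the required instance. ∎

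## References

[1] D. Li, D. Fooladivanda, and S. Martínez, "Online optimization and ambiguity-based learning of distributionally uncertain dynamic systems," arXiv:2102.09111.

[2] D. Li, D. Fooladivanda, and S. Martínez, "Online learning of parameterized uncertain dynamical environments with finite-sample guarantees," *IEEE Control Systems Letters*, 2021.

[3] P. Mohajerin Esfahani and D. Kuhn, "Data-driven distributionally robust optimization using the Wasserstein metric," *Mathematical Programming*, 2018.

[4] N. Fournier and A. Guillin, "On the rate of convergence in Wasserstein distance of the empirical measure," *Probability Theory and Related Fields*, 2015.

[5] R. M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Annals of Mathematical Statistics*, 1969.

[6] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, 2015.

[7] T. Kamijima, N. Marumo, and A. Takeda, "Accelerated proximal gradient method for non-strongly convex time-varying optimization," arXiv:2610.11425, 2026.

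[8] R. Gao, "Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality," *Operations Research*, 2023.

[9] A. Cassel, A. Cohen, and T. Koren, "Efficient online linear control with stochastic convex costs and unknown dynamics," in *COLT*, 2022.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *STOC*, 2015.

[11] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *FOCS*, 2014.

[12] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, "Which algorithms have tight generalization bounds?," arXiv:2410.01969, 2024.

[13] V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari, "A unified framework for probability estimation of data-dependent events," arXiv:2610.41244, 2026.

[14] V. Feldman, S. Kale, M. Majid, and K. Talwar, "Data-dependent probability estimation via sample amplification," arXiv:2611.28399, 2026.

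[15] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, 1997.

[16] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *FOCS*, 2010.

[17] J. Ullman, "Private multiplicative weights beyond linear queries," in *PODS*, 2015.

[18] A. Blum, K. Ligett, and A. Roth, "A learning theory approach to noninteractive database privacy," *Journal of the ACM*, 2013.

[19] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[20] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi, "Contextual dueling bandits," in *COLT*, 2015.

[21] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NeurIPS*, 2011.

[22] A. Beck and M. Teboulle, "Smoothing and first order methods: A unified framework," *SIAM Journal on Optimization*, 2012.
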